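# THE EXACT REACH OF MIXING INEQUALITIES IN CONSTANT-CAPACITY LOT-SIZING WITH SALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing inequalities reduce single-item constant-capacity lot-sizing to a linear program when the demands are fixed and the Wagner–Whitin condition holds, i.e., when the unit production costs, with storage costs included, are nonincreasing. Di Summa and Wolsey conjectured that the underlying convex hull result remains true when the demands are replaced by bounded sales variables.

We prove this conjecture and determine the production costs for which mixing inequalities suffice. They solve the problem with sales, for all prices, sales bounds and set-up costs, whenever the unit production costs are *valley-shaped*: first nonincreasing, then nondecreasing. This condition is also necessary, provided that the production costs are nonnegative and initial stock is either absent or more expensive than production. For arbitrary costs, the gap is at most the capacity times the total height of the peaks of the cost sequence.

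We also answer two questions of the same authors on mixing sets linked by a bi-directed path with finite bounds. When all the mixing sets have the same orientation, separation reduces to one minimum cut. For arbitrary orientations, the convex hull is an intersection of convex hulls of sets with one continuous variable.

**Key words.** Mixed-integer programming, mixing sets, lot-sizing with sales, convex hull descriptions, separation.

**AMS subject classifications.** 90C11, 90C57, 90B30.

## 1. Introduction.

Strong formulations in production planning are largely built from convex hull descriptions of a few single-item sets [17]. For models with constant capacity the basic one is the *mixing set*

$$\{(w,z)\in\mathbb R_+\times\mathbb Z^m : w+z_i\ge b_i,\ 1\le i\le m\},$$

whose convex hull is given by the mixing inequalities of Günlük and Pochet [6].

The constant-capacity lot-sizing set has exponentially many relaxations of this form, and they yield the $(k,l,S,I)$ inequalities of Pochet and Wolsey [15]. These do not describe its convex hull in general. They do solve the optimization problem under the Wagner–Whitin condition, which says that producing early never lowers the variable cost. The reason is that the convex hull of the *Wagner–Whitin relaxation* is the intersection of the convex hulls of $n$ mixing sets [16].

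Less is known when the quantities sold are decision variables. Loparic, Pochet and Wolsey [10] described the convex hull in the uncapacitated case, and Loparic [9] gave a polynomial dynamic program for constant capacities. Di Summa and Wolsey [3] found the convex hull of the discrete model, in which production is either zero or at capacity, by viewing it as a family of mixing sets linked by a bi-directed path. They left three questions open.

1. Is the convex hull of the Wagner–Whitin relaxation with sales the intersection of the convex hulls of $n$ discrete lot-sizing sets with sales? They conjectured that it is.
2. Can their inequalities for linked mixing sets be separated by a polynomial combinatorial algorithm?
3. If mixing sets of both orientations are attached to the path, is the convex hull still an intersection of simpler sets?

Linked mixing sets belong to the network-dual sets of Conforti et al. [2], over which Zambelli [18] recently showed how to optimize in strongly polynomial time. These results do not apply directly to the first question. The $n$ discrete sets share the continuous sales variables, and in cumulative variables a capacity constraint involves four variables rather than two.

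Here we answer all three questions. The first is a special case of a broader one: for which production costs do mixing inequalities solve the full lot-sizing problem with sales? Our main result is that the right condition is that the costs be valley-shaped, which is weaker than the Wagner–Whitin condition. To our knowledge this is new even for fixed demands.

In §2 we put the convex hull of a mixing set in a convenient form. In §3 we bound the gap of the mixing relaxation for arbitrary costs, and show that it vanishes for valley-shaped costs. We prove the converse for nonnegative production costs, when initial stock is absent or more expensive than production. The conjecture is proved in §4, and the other two questions are treated in §5. Open problems are listed in §6.

Both of our main tools have precedents. Splitting an objective along a chain of sets is the principle of the greedy algorithm [4], and it is used in the proof of [3, Proposition 3.1]. Rounding with a common random shift is standard in the theory of multimodular and L-convex functions [7, 13] and in dependent rounding [1]. Connections between mixing sets and submodularity appear in [8, 18].

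All data are rational. We write $[n]=\{1,\dots,n\}$ and $[k,t]=\{k,\dots,t\}$, and call the latter an *interval*. We set $a(T)=\sum_{t\in T}a_t$ and $a_{k,t}=a([k,t])$, with empty sums equal to zero. For a scalar $a$, let $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. For a vector $z$ and a scalar $\theta$, the vector $\lfloor z+\theta\rfloor$ has entries $\lfloor z_i+\theta\rfloor$.

## 2. Mixing sets and rounding.

Given $b\in\mathbb Q^m$, define

$$G(z)=\max_{i\in[m]}\,(b_i-z_i),\qquad \bar G(z)=\int_0^1G(\lfloor z+\theta\rfloor)\,d\theta. \tag{1}$$

The integral is a convex combination of at most $m+1$ values of $G$. We will often use the identity

$$\int_0^1\lfloor a+\theta\rfloor\,d\theta=\int_0^1\lceil a-\theta\rceil\,d\theta=a,\qquad a\in\mathbb R. \tag{2}$$

The next lemma restates the known description of the mixing polyhedron [6, 12]. We include a short proof.

**Lemma 2.1.** *For every $z\in\mathbb R^m$,*

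$$\bar G(z)=\int_0^1\max_{i\in[m]}\big(\lceil b_i-\gamma\rceil-z_i\big)\,d\gamma. \tag{3}$$

*The convex hull of $\{(w,z)\in\mathbb R\times\mathbb Z^m: w\ge G(z)\}$ is described by $w\ge\bar G(z)$. This remains true if some of the $z_i$ are fixed at zero or identified with each other.*

*Proof.* For all $\gamma$ and $\theta$,

$$\big\lceil G(\lfloor z+\theta\rfloor)-\gamma\big\rceil=\max_i\big(\lceil b_i-\gamma\rceil-\lfloor z_i+\theta\rfloor\big)=\Big\lceil\max_i\big(\lceil b_i-\gamma\rceil-z_i\big)-\theta\Big\rceil .$$

Integrating over both variables and using (2) gives (3). Thus $\bar G$ is convex. It agrees with $G$ on $\mathbb Z^m$, so $w\ge\bar G(z)$ is valid for the convex hull.

Conversely, by (1) and (2), the point $(\bar G(z),z)$ is the average of the feasible points $(G(\lfloor z+\theta\rfloor),\lfloor z+\theta\rfloor)$ over $\theta\in[0,1)$. This rounding preserves zero entries and equalities between entries. □

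By (3), $\bar G$ is a weighted sum of at most $m+1$ maxima of $m$ affine functions. Choosing one term from each maximum gives a valid inequality $w+az\ge\beta$ with $a\ge0$. We call these *mixing inequalities*; they define the same polyhedron as those in [6]. Choosing the terms that are largest at a given point solves the separation problem.

## 3. Constant-capacity lot-sizing with sales.

### 3.1. The model and its mixing relaxation.

We scale the capacity to one. In period $t\in[n]$, let $x_t$ be the production, $v_t$ the amount sold, $y_t$ the number of set-ups and $s_t$ the closing stock. Eliminating $s_t=s_0+x_{1,t}-v_{1,t}$ gives the set $X$ defined by

$$s_0+x_{1,t}\ge v_{1,t},\qquad 0\le t\le n, \tag{4}$$

$$0\le x\le y,\qquad l\le v\le u, \tag{5}$$

$$y\in Q\cap\mathbb Z^n. \tag{6}$$

Here $l\le u$, and $Q\subseteq\mathbb R^n_+$ is any nonempty polyhedron defined by integer lower and upper bounds on sums $y_{k,t}$. The standard model has $Q=[0,1]^n$, and fixed demands correspond to $l=u$. We put no sign restriction on $l$ or $u$, so safety stocks are covered by translating the stock variables.

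We minimize the *cost*

$$c_0s_0+cx+r(u-v)+qy, \tag{7}$$

where $c=(c_1,\dots,c_n)$. If $p_t$ and $h_t$ are the unit production and storage costs, then $c_0=h_{0,n}$ and $c_t=p_t+h_{t,n}$, while $r_t$ is the sales price plus $h_{t,n}$. We assume $c_0\ge0$, since otherwise the problem is unbounded. The Wagner–Whitin condition implies $c_1\ge\dots\ge c_n$.

We call $c$ *valley-shaped* if there are no periods $1\le i<j<k\le n$ with $c_j>\max\{c_i,c_k\}$. Equivalently, $c$ is nonincreasing up to some period and nondecreasing from then on.

For $S,T\subseteq[n]$, let $d^T_t=u_t$ if $t\in T$ and $d^T_t=l_t$ otherwise, and put

$$w^{S,T}=s_0+x([n]\setminus S)+(u-v)(T).$$

Constraints (4)–(5) imply

$$w^{S,T}\ \ge\ g^{S,T}(y):=\max_{0\le t\le n}\big(d^T_{1,t}-y(S\cap[t])\big). \tag{8}$$

This is a mixing set with integer variables $y(S\cap[t])$. By Lemma 2.1, its mixing inequalities amount to

$$w^{S,T}\ \ge\ \bar g^{S,T}(y):=\int_0^1\max_{0\le t\le n}\big(d^T_{1,t}-\lfloor y(S\cap[t])+\theta\rfloor\big)\,d\theta. \tag{9}$$

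The *mixing relaxation* $P$ is the polyhedron defined by (5), $y\in Q$, and (9) for all $S,T\subseteq[n]$. For fixed demands, its constraints imply the $(k,l,S,I)$ inequalities. Let $P^I$ be the larger polyhedron in which (9) is imposed only when $S$ is an interval or empty. Then

$$\operatorname{conv}(X)\subseteq P\subseteq P^I.$$

Both polyhedra satisfy (4), as one sees by taking $S=[t+1,n]$ and $T=[t]$.

### 3.2. The cost of a set-up vector.

For $y\ge0$, let $\varphi(y)$ be the minimum of $c_0s_0+cx+r(u-v)$ subject to (4)–(5). This linear program is feasible and bounded. For $0<\alpha<c_0$, define

$$S_\alpha=\{t\in[n]:c_t<\alpha\},\qquad T_\alpha=\{t\in[n]:r_t>\alpha\}.$$

If a unit of the item is worth $\alpha$, these are the periods in which it pays to produce and to sell, respectively. Write $w_\alpha$, $g_\alpha$ and $\bar g_\alpha$ for the quantities in (8)–(9) with $(S,T)=(S_\alpha,T_\alpha)$. Apart from finitely many values of $\alpha$, at most $2n+1$ pairs occur. Finally, define the affine function

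$$L(y)=\sum_{t=1}^n\big(c_t^-y_t+r_t^-(u_t-l_t)\big).$$

The next lemma writes $\varphi$ in terms of the functions $g^{S,T}$, with weights that do not depend on $y$.

**Lemma 3.1.** (i) *Every point satisfying (5) satisfies*

$$c_0s_0+cx+r(u-v)\ \ge\ L(y)+\int_0^{c_0}w_\alpha\,d\alpha .$$

*The bounds on $x$ are not needed if $0\le c_t\le c_0$ for all $t$.*

(ii) *For every $y\ge0$,*

$$\varphi(y)=L(y)+\int_0^{c_0}g_\alpha(y)\,d\alpha .$$

*Proof.* Let $\hat c_t=\min\{c_t^+,c_0\}$ and $\hat r_t=\min\{r_t^+,c_0\}$. Then

$$\int_0^{c_0}w_\alpha\,d\alpha=c_0s_0+\hat cx+\hat r(u-v). \tag{10}$$

By (5), we have $(c_t-\hat c_t)x_t\ge c_t^-y_t$ and $(r_t-\hat r_t)(u_t-v_t)\ge r_t^-(u_t-l_t)$. The first inequality is trivial when $0\le c_t\le c_0$. This proves (i). Together with (8), it also proves "$\ge$" in (ii).

For the reverse inequality, take optimal dual multipliers $\lambda_0,\dots,\lambda_n\ge0$ for (4), and put $\pi_t=\lambda_{t,n}$. The variable $s_0$ is constrained only by (4), so

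$$c_0=\pi_0\ge\pi_1\ge\dots\ge\pi_n\ge0.$$

Minimizing the Lagrangian over the box (5) gives

$$\varphi(y)=\sum_{t=1}^n\Big(\pi_tl_t+\min\{\pi_t,r_t\}(u_t-l_t)-(\pi_t-c_t)^+y_t\Big).$$

Since $\pi_t\ge0$, we have $\min\{\pi_t,r_t\}=\min\{\pi_t,r_t^+\}+r_t^-$ and $(\pi_t-c_t)^+=(\pi_t-c_t^+)^+-c_t^-$. Therefore

$$\varphi(y)-L(y)=\sum_{t=1}^n\int_0^{\pi_t}\big(d_t^{T_\alpha}-y(S_\alpha\cap\{t\})\big)\,d\alpha=\int_0^{c_0}\big(d^{T_\alpha}(J_\alpha)-y(S_\alpha\cap J_\alpha)\big)\,d\alpha,$$

where $J_\alpha=\{t\in[n]:\pi_t>\alpha\}$. As $\pi$ is nonincreasing, $J_\alpha=[t]$ for some $0\le t\le n$. Hence the last integrand is at most $g_\alpha(y)$. □

### 3.3. Rounding the set-up variables.

Given $\bar y\in Q$ and $\theta\in[0,1)$, define $y^\theta\in\mathbb Z^n$ by

$$y^\theta_{1,t}=\lfloor\bar y_{1,t}+\theta\rfloor,\qquad t\in[n].$$

There are at most $n+1$ such vectors. They do not depend on the costs or on the sales bounds.

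For $F,S\subseteq[n]$, let $\kappa_F(S)$ be the least number of disjoint intervals whose union meets $F$ exactly in $S\cap F$.

**Lemma 3.2.** *Let $\bar y\in Q$ and $F=\{t:\bar y_t\notin\mathbb Z\}$. Then $y^\theta\in Q$ for all $\theta$, and $\int_0^1y^\theta\,d\theta=\bar y$. Moreover, for all $S,T\subseteq[n]$,*

$$\int_0^1g^{S,T}(y^\theta)\,d\theta\ \le\ \bar g^{S,T}(\bar y)+(\kappa_F(S)-1)^+ .$$

*Proof.* The formula for the mean follows from (2). Let $\theta_k$ be the fractional part of $\bar y_{1,k-1}+\theta$. Then

$$y^\theta_{k,t}=\lfloor\bar y_{k,t}+\theta_k\rfloor. \tag{11}$$

So $y^\theta_{k,t}$ lies between $\lfloor\bar y_{k,t}\rfloor$ and $\lceil\bar y_{k,t}\rceil$. It follows that $y^\theta\in Q$, and that $y^\theta_t=\bar y_t$ for $t\notin F$.

Let $\kappa=\kappa_F(S)$. If $\kappa=0$, then $y^\theta$ and $\bar y$ agree and are integer on $S$, so the inequality holds with equality.

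Otherwise, take intervals $I_1,\dots,I_\kappa$ as in the definition of $\kappa_F(S)$, with first elements $k_1,\dots,k_\kappa$. Their union differs from $S$ only outside $F$. By (11), for each $t$ there is an integer $N_t$ such that

$$\bar y(S\cap[t])=N_t+\sum_{h=1}^\kappa\bar y(I_h\cap[t]),\qquad y^\theta(S\cap[t])=N_t+\sum_{h=1}^\kappa\big\lfloor\bar y(I_h\cap[t])+\theta_{k_h}\big\rfloor .$$

Now drop the nonnegative shifts $\theta_{k_2},\dots,\theta_{k_\kappa}$, and use $\sum_{h=1}^\kappa\lfloor a_h\rfloor\ge\lfloor\sum_{h=1}^\kappa a_h\rfloor-(\kappa-1)$. This gives

$$y^\theta(S\cap[t])\ \ge\ \big\lfloor\bar y(S\cap[t])+\theta_{k_1}\big\rfloor-(\kappa-1),\qquad 0\le t\le n.$$

Substitute this bound into (8) and integrate. The map $\theta\mapsto\theta_{k_1}$ preserves the uniform measure on $[0,1)$, so the result follows from (9). □

Define

$$\Delta_F=\int_0^{c_0}(\kappa_F(S_\alpha)-1)^+\,d\alpha,\qquad \Delta=\Delta_{[n]}.$$

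Clearly $\Delta_F\le\Delta$. If the subsequence $(c_t)_{t\in F}$ is valley-shaped, then $\Delta_F=0$.

The number $\Delta$ is the total height of the peaks of $c$: at each level it counts the gaps between consecutive runs of cheaper periods. When $0\le c_t\le c_0$ for all $t$, counting the first period of each run gives

$$\Delta=\sum_{t=1}^n(c_{t-1}-c_t)^+-\Big(c_0-\min_{t\in[n]}c_t\Big).$$

Lemmas 3.1(ii) and 3.2 combine to give, for $\bar y$ and $F$ as above,

$$\int_0^1\big(\varphi(y^\theta)+qy^\theta\big)\,d\theta\ \le\ q\bar y+L(\bar y)+\int_0^{c_0}\bar g_\alpha(\bar y)\,d\alpha+\Delta_F. \tag{12}$$

**Theorem 3.3.** *Let $(\bar s_0,\bar x,\bar v,\bar y)\in P$ have cost $\zeta$, and let $F=\{t:\bar y_t\notin\mathbb Z\}$.*

(i) *One of the vectors $y^\theta$ extends to a point of $X$ of cost at most $\zeta+\Delta_F$.*

(ii) *If $\bar s_0=0$ and $c_0\ge\max_{t\in[n]}c_t$, this point can be chosen with $s_0=0$.*

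(iii) *If $c$ is valley-shaped, then (i) and (ii) hold for every point of $P^I$, with $\Delta_F=0$. In particular, (7) has the same optimal value over $X$, $P$ and $P^I$, for all $l,u,r,q$ and $Q$.*

*Proof.* By (9) and Lemma 3.1(i), the right-hand side of (12) is at most $\zeta+\Delta_F$. Some $y^\theta$ is no worse than the average, which proves (i).

For (ii), let $c_0$ tend to infinity. This changes neither $\zeta$ nor $\Delta_F$. For each of the finitely many vectors $y^\theta$, the polyhedron (4)–(5) is pointed and has finitely many vertices. Every vertex with $s_0>0$ eventually costs more than $\zeta+\Delta_F$. So for large $c_0$, part (i) yields a vertex with $s_0=0$, whose cost does not depend on $c_0$.

Finally, if $c$ is valley-shaped, every $S_\alpha$ is an interval or empty. The arguments above then use only constraints of $P^I$, and $\Delta_F=0$. □

Part (i) also shows where branching is needed. Suppose that deleting a set $D$ of periods leaves a valley-shaped sequence. Then imposing $y_t\in\mathbb Z$ in $P$ only for $t\in D$ already gives the optimal value over $X$.

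Since the rounding is independent of the data, the result extends to several items or scenarios with common set-up decisions.

**Corollary 3.4.** *Consider any number of copies of (4)–(5) that share the vector $y\in Q\cap\mathbb Z^n$. Each copy has its own continuous variables and its own data $l,u,c,r$ and $c_0\ge0$. If every vector $c$ is valley-shaped, the total cost can be minimized in polynomial time.*

*Proof.* Minimize over $Q$ the sum of $qy$ and the functions $L(y)+\int_0^{c_0}\bar g_\alpha(y)\,d\alpha$ of all the copies. By (3), this is a linear program of polynomial size. By Lemma 3.1(ii), its objective equals the true cost at every integer $y$. Applying (12) to each copy shows that every $\bar y\in Q$ has a rounding $y^\theta$ that is at least as good. □

The valleys may lie in different periods for different copies. If each copy is allowed one peak, the problem contains vertex cover. To see this, take $Q=[0,1]^n$ and $q_t=1$. For each edge $\{i,k\}$ of a graph on $[n]$, introduce a copy with a unit demand in period $n$, with $c_i=c_k=0$, and with $c_0$ and all other $c_t$ equal to $2$.

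### 3.4. Necessity of the valley shape.

We now show that a single peak defeats the whole family (9).

**Proposition 3.5.** *Let $Q=[0,1]^n$ and $0\le c_t<c_0$ for $t\in[n]$. Suppose that the periods $i<j<k$ satisfy*

$$\delta:=\min\big\{c_j-\max\{c_i,c_k\},\ c_0-c_j\big\}>0.$$

*Then there are fixed demands $l=u\ge0$ and set-up costs $q\ge0$ for which the optimal values over $X$ and $P$ differ by at least $\delta/8$. If $s_0=0$ is imposed in both $X$ and $P$, the same gap is obtained with $l=0$ and suitable $u,r,q\ge0$.*

*Proof.* Let the demands in periods $i,j,k$ be $\frac12,\frac14,\frac12$. In every other period $t$, let the demand be zero and put $q_t=c_0$. Production in these other periods can be replaced by initial stock without increasing the cost. We may therefore restrict attention to points with $x_t=y_t=0$ there, and rename $i,j,k$ as $1,2,3$. Since $l=u$, we omit the index $T$.

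Consider the point

$$s_0^*=\tfrac14,\qquad x^*=(\tfrac12,\tfrac14,\tfrac14),\qquad y^*=(\tfrac12,\tfrac12,\tfrac12).$$

At $y^*$, the integral in (9) is the average of the values of its integrand at $\theta=0$ and $\theta=\frac12$. This gives the first two rows of the following table. The last row will be used at the end of the proof.

| $S$ | $\varnothing$ | $\{1\}$ | $\{3\}$ | $\{1,3\}$ | $\{1,2,3\}$ | $\{2\}$ | $\{1,2\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|---|---|
| $4w^S$ | 5 | 3 | 4 | 2 | 1 | 4 | 2 | 3 |
| $4\bar g^S(y^*)$ | 5 | 3 | 4 | 2 | 1 | 7/2 | 3/2 | 5/2 |
| $4\bar g^S(y^*)$ for demands $(0,\frac14,\frac12)$ | 3 | 3/2 | 2 | 1/2 | 0 | 3/2 | 0 | 1/2 |

So the point lies in $P$. For each of the first five sets $S$, some mixing inequality $w^S+a^Sy\ge\beta^S$ with $a^S\ge0$ is tight at it.

At $y=000,100,010,001,110,101,011,111$, the function $4\big(g^{\{1,2,3\}}+g^{\{1,3\}}\big)$ takes the values $10,2,7,6,1,0,5,0$. Hence all feasible points under consideration satisfy

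$$4\big(w^{\{1,2,3\}}+w^{\{1,3\}}\big)+6y_1+y_2+2y_3\ \ge\ 8. \tag{13}$$

At the starred point the left-hand side equals $15/2$.

Since $c_2>\max\{c_1,c_3\}$, only the first five sets occur as $S_\alpha\cap\{1,2,3\}$. By (10), $c_0s_0+cx$ is a nonnegative combination of the corresponding $w^S$, in which $\{1,3\}$ and $\{1,2,3\}$ have weight at least $\delta$. Thus

$$c_0s_0+cx=\delta\big(w^{\{1,2,3\}}+w^{\{1,3\}}\big)+\sum_S\omega_Sw^S$$

with $\omega\ge0$, the sum running over these five sets.

Add $\delta/4$ times (13) to the five tight mixing inequalities taken with weights $\omega_S$. The result is a valid inequality

$$c_0s_0+cx+q_1y_1+q_2y_2+q_3y_3\ge\beta$$

with $q_1,q_2,q_3\ge0$, and the starred point violates it by $\delta/8$. These set-up costs prove the first assertion.

Now impose $s_0=0$. Keep $q$, let $u$ be the demand vector above, and put $l=0$ and $r_t=c_0$ for all $t$. Treating the total lost sales $(u-v)([n])$ as initial stock turns any feasible point into a feasible point of the first instance with the same cost. So every feasible point costs at least $\beta$.

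The point $(0,x^*,v^*,y^*)$ with $v^*=(\frac14,\frac14,\frac12)$ costs $\beta-\delta/8$. It remains to check that it satisfies (9). If $1\in T$, then $4w^{S,T}$ is the entry in the first row of the table, and $4\bar g^{S,T}(y^*)$ is at most the entry in the second. If $1\notin T$, then $4w^{S,T}$ is the entry in the first row minus one, and $4\bar g^{S,T}(y^*)$ is at most the entry in the third. In both cases (9) holds. □

Theorem 3.3 and Proposition 3.5 give the following characterization. When the initial stock is fixed at zero, $c_0$ plays no role in the problem, and we apply both results with any $c_0>\max_{t\in[n]}c_t$.

**Theorem 3.6.** *Let $Q=[0,1]^n$ and $c\ge0$. Assume that either $c_0>\max_{t\in[n]}c_t$, or $s_0=0$ is imposed in both $X$ and $P$. Then (7) has the same optimal value over $X$ and $P$ for all $l,u,r,q$ if and only if $c$ is valley-shaped.*

If $c\ge0$ has a single peak and $c_0\ge2\max_{t\in[n]}c_t$, one can take $\delta=\Delta$. The worst-case gap then lies between $\Delta/8$ and $\Delta$.

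## 4. The Wagner–Whitin relaxation with sales.

The Wagner–Whitin relaxation $X^{WW}$ consists of the points $(s_0,\dots,s_{n-1},v,y)$ with $l\le v\le u$, $y\in Q\cap\mathbb Z^n$, and

$$s_{k-1}+y_{k,t}\ge v_{k,t},\qquad k\in[n],\quad k-1\le t\le n. \tag{14}$$

The case $t=k-1$ reads $s_{k-1}\ge0$. Every point of $X$ gives a point of $X^{WW}$ through its stock levels.

For $Q=[0,1]^n$ and fixed $k$, let $X_k$ be defined by the inequalities (14) with this $k$, together with $l_t\le v_t\le u_t$ and $y_t\in\{0,1\}$ for $t\ge k$. This is the discrete lot-sizing set with sales of [3].

For $k\in[n]$ and $T\subseteq[k,n]$, the inequalities (14) and the bounds on $v$ imply

$$s_{k-1}+(u-v)(T)\ \ge\ f^{k,T}(y):=\max_{k-1\le t\le n}\big(d^T_{k,t}-y_{k,t}\big).$$

Let $\bar f^{k,T}$ be obtained as in (1), with integer variables $y_{k,t}$. The corresponding mixing inequalities are

$$s_{k-1}+(u-v)(T)\ \ge\ \bar f^{k,T}(y),\qquad k\in[n],\quad T\subseteq[k,n]. \tag{15}$$

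**Theorem 4.1.** *The polyhedron $\operatorname{conv}(X^{WW})$ is described by $l\le v\le u$, $y\in Q$ and (15). In particular, for $Q=[0,1]^n$ the conjecture of [3] holds:*

$$\operatorname{conv}(X^{WW})=\bigcap_{k=1}^n\operatorname{conv}(X_k).$$

*Proof.* Adding the same positive integer to all $v_t$, $y_t$, $l_t$ and $u_t$ leaves (14) and (15) unchanged, and it replaces $Q$ by a polyhedron of the same type. So we may assume $l\ge0$.

The listed constraints are valid, and $\operatorname{conv}(X^{WW})$ is a nonempty polyhedron [11]. Let $(\bar s,\bar v,\bar y)$ satisfy them. Take any objective

$$\sum_{t=0}^{n-1}h_ts_t+r'(u-v)+qy \tag{16}$$

that is bounded below on $X^{WW}$, so that $h\ge0$. It suffices to find a point of $X^{WW}$ at which (16) is no larger than at $(\bar s,\bar v,\bar y)$.

Put $c_t=h_{t,n-1}$ for $0\le t\le n$, and $r_t=r'_t+c_t$ for $t\in[n]$. Then $c_0\ge c_1\ge\dots\ge c_n=0$, and so $\Delta=0$. Under the substitution $s_t=s_0+x_{1,t}-v_{1,t}$, the objective (16) equals (7) minus the constant $cu$.

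Define $\bar x_t=\bar s_t-\bar s_{t-1}+\bar v_t$ for $t<n$, and $\bar x_n=0$. This vector need not satisfy $0\le\bar x\le\bar y$. However, Lemma 3.1(i) still applies, because $0\le c_t\le c_0$.

Fix $\alpha\in(0,c_0)$. Then $S_\alpha=[k,n]$ for some $k\in[n]$. Write $T=T_\alpha$ and $T'=T\cap[k,n]$. Since $d^T\ge0$, the terms with $t<k-1$ in (9) are dominated by the term with $t=k-1$. Hence

$$\bar g_\alpha=d^T_{1,k-1}+\bar f^{k,T'}.$$

At the given point, the bounds on $\bar v$ and (15) yield

$$w_\alpha=\bar s_{k-1}+\bar v_{1,k-1}+(u-\bar v)(T)\ \ge\ d^T_{1,k-1}+\bar s_{k-1}+(u-\bar v)(T')\ \ge\ \bar g_\alpha(\bar y).$$

By Lemma 3.1(i) and (12), some point of $X$ costs no more than $(\bar s_0,\bar x,\bar v,\bar y)$. Its stock levels give the required point of $X^{WW}$.

For the last assertion, note that the inequalities (15) with a given $k$ are valid for $X_k$, and all the bounds are valid for $X_1$. So the intersection is contained in $\operatorname{conv}(X^{WW})$. The reverse inclusion is immediate. □

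## 5. Mixing sets linked by a bi-directed path.

In terms of the differences $\sigma_t$ of consecutive continuous variables, the linked sets of [3] take the form

$$N=\left\{(\sigma,z)\in\mathbb R^\ell\times\mathbb Z^m:\ l\le\sigma\le u,\quad
\begin{aligned}&\sigma_{1,t_i}+z_i\ge b_i,\ i\in I^>,\\ &\sigma_{1,t_i}+z_i\le b_i,\ i\in I^<\end{aligned}\right\}.$$

Here $l\le u$ are finite, $t_i\in[\ell]$, and $I^>,I^<$ partition $[m]$.

### 5.1. Separation of the inequalities.

Suppose that $I^<=\varnothing$. By [3, Proposition 3.1], $\operatorname{conv}(N)$ is described by $\sigma\le u$, the bounds $z_i\ge\lceil b_i-u_{1,t_i}\rceil$, and the convex hulls of the mixing sets

$$(\sigma-l)(T)\ge0,\qquad(\sigma-l)(T)+z_i\ge b_i-u_{1,t_i}+(u-l)(T\cap[t_i]),\quad i\in[m], \tag{17}$$

for all nonempty $T\subseteq[\ell]$.

The obstacle to separation noted in [3] is that the order of the fractional parts of the right-hand sides depends on $T$. Formula (1) avoids this obstacle, since it rounds only the point to be separated.

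**Proposition 5.1.** *Let $a\in\mathbb Q^\ell_+$, $\eta\in\mathbb Q^\ell$, $\beta,\bar z\in\mathbb Q^m$ and $t_1,\dots,t_m\in\{0,\dots,\ell\}$. For $T\subseteq[\ell]$, put*

$$G_T(z)=\max_{i\in[m]}\big(\beta_i+a(T\cap[t_i])-z_i\big).$$

*A set $T$ maximizing $\bar G_T(\bar z)-\eta(T)$ can be found by one minimum cut computation in a digraph with $\mathcal O(\ell m)$ nodes and arcs.*

*Proof.* Let $z^1,\dots,z^p$, with $p\le m+1$, be the distinct vectors $\lfloor\bar z+\theta\rfloor$, and let $\mu_1,\dots,\mu_p$ be their weights in (1). Put $\ell'=\max_it_i$. For $0\le t\le\ell'$, define

$$\psi_h(t)=\max\{\beta_i-z_i^h:t_i\ge t\}.$$

Since $a\ge0$,

$$\bar G_T(\bar z)=\sum_{h=1}^p\mu_h\max_{0\le t\le\ell'}\big(\psi_h(t)+a(T\cap[t])\big).$$

Encode $T$ by $\xi\in\{0,1\}^\ell$. Encode the set $[t]$ chosen in the $h$-th maximum by binary variables $e_{h1}\ge\dots\ge e_{h\ell'}$. Up to a constant, we must maximize

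$$\sum_{h=1}^p\sum_{t=1}^{\ell'}\mu_h\big(\psi_h(t)-\psi_h(t-1)+a_t\xi_t\big)e_{ht}-\eta\xi .$$

As $\xi_te_{ht}=e_{ht}-e_{ht}(1-\xi_t)$, this amounts to minimizing a linear function plus $\sum_{h,t}\mu_ha_te_{ht}(1-\xi_t)$.

This is a minimum cut problem, by the standard construction [14]. Create a node for each variable, and let the source side represent the value one. Add an arc of capacity $\mu_ha_t$ from $e_{ht}$ to $\xi_t$, and an arc of infinite capacity from $e_{h,t+1}$ to $e_{ht}$. Represent each linear term by an arc to the sink or from the source, according to its sign. □

**Corollary 5.2.** *If $I^<=\varnothing$, separation over $\operatorname{conv}(N)$ reduces to one minimum cut in a digraph with $\mathcal O(\ell m)$ nodes and arcs. Separation over $\operatorname{conv}(X^{WW})$ and over $P^I$ reduces to $n$ and $\mathcal O(n^2)$ minimum cuts respectively, each in a digraph with $\mathcal O(n^2)$ nodes and arcs.*

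*Proof.* The explicitly listed linear constraints are checked directly.

For (17), apply Proposition 5.1 with $a=u-l$, $\eta=\bar\sigma-l$ and $\beta_i=b_i-u_{1,t_i}$, adding one row with $\beta_i=t_i=z_i=0$. Allowing $T=\varnothing$ is harmless, because (17) is valid in that case too. If the maximum is positive, (3) gives a violated mixing inequality for the maximizing set. Otherwise no such inequality exists.

For (15) with fixed $k$, and for (9) with fixed $S$, proceed in the same way with $a=u-l$ and $\eta=u-\bar v$. Compare the maximum with $\bar s_{k-1}$ and with $\bar s_0+\bar x([n]\setminus S)$, respectively. □

### 5.2. Mixing sets of both orientations.

The two steps of §3, splitting the objective and rounding with a common shift, also apply to a general set $N$.

For $z\in\mathbb Z^m$, let $N(z)=\{\sigma:(\sigma,z)\in N\}$. For $T\subseteq[\ell]$ and $\varepsilon\in\{-1,1\}$, let

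$$\nu_{T,\varepsilon}(z)=\min\{\varepsilon\sigma(T):\sigma\in N(z)\},$$

with value $+\infty$ if $N(z)$ is empty. The relaxation

$$N_{T,\varepsilon}=\{(\sigma,z)\in\mathbb R^\ell\times\mathbb Z^m:\varepsilon\sigma(T)\ge\nu_{T,\varepsilon}(z)\}$$

involves only the one continuous quantity $\sigma(T)$.

**Proposition 5.3.** $\operatorname{conv}(N)=\bigcap_{T,\varepsilon}\operatorname{conv}(N_{T,\varepsilon})$.

*Proof.* Only the inclusion "$\supseteq$" needs proof. We use two known facts.

First, a nonempty set $N(z)$ is defined by bounds on sums over a laminar family, so it is a generalized polymatroid [5]. For $p\in\mathbb R^\ell$, put $T(\alpha,\varepsilon)=\{t:\varepsilon p_t>\alpha\}$. The greedy algorithm for generalized polymatroids gives

$$\min_{\sigma\in N(z)}p\sigma=\sum_{\varepsilon}\int_0^\infty\nu_{T(\alpha,\varepsilon),\varepsilon}(z)\,d\alpha. \tag{18}$$

Second, each $\nu_{T,\varepsilon}$ is $\mathrm L^\natural$-convex, as observed for all network-dual sets in [18]. Indeed, introduce an integer variable $s_0$, and put $s_t=s_0+\sigma_{1,t}$ and $z_i'=s_0-z_i$. The feasible vectors $(s,z')$ are closed under componentwise minimum and maximum, and under adding or subtracting the all-ones vector. The value function in $(s_0,z')$ is therefore submodular and invariant under this translation. The convex envelope of an $\mathrm L^\natural$-convex function $\nu$ at a point $\bar z$ equals $\int_0^1\nu(\lfloor\bar z+\theta\rfloor)\,d\theta$; see [13, §7.7].

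Now let $(\bar\sigma,\bar z)$ lie in the intersection, and put $z^\theta=\lfloor\bar z+\theta\rfloor$. Then

$$\varepsilon\bar\sigma(T)\ge\int_0^1\nu_{T,\varepsilon}(z^\theta)\,d\theta\qquad\text{for all }T,\varepsilon.$$

In particular, every $N(z^\theta)$ is nonempty. Take $T=T(\alpha,\varepsilon)$, integrate over $\alpha$, and sum over $\varepsilon$. By (18) and (2), for all $p$ and $q$,

$$p\bar\sigma+q\bar z\ \ge\ \int_0^1\Big(\min_{\sigma\in N(z^\theta)}p\sigma+qz^\theta\Big)d\theta\ \ge\ \inf_{(\sigma,z)\in N}(p\sigma+qz).$$

Since $\operatorname{conv}(N)$ is a polyhedron, it contains $(\bar\sigma,\bar z)$. □

Thus $\operatorname{conv}(N)$ is described by inequalities whose continuous part is $\pm\sigma(T)$ for some $T\subseteq[\ell]$.

## 6. Concluding remarks and open questions.

Theorem 3.3 shows that every valid inequality for $X$ whose production coefficients are valley-shaped is implied by the constraints of $P^I$. We have not described $\operatorname{conv}(X)$ in the remaining directions. Inequality (13), whose continuous part is proportional to $2s_0+x_2$, shows that new inequalities appear already with three periods. It would be interesting to find an explicit family that suffices for all costs with one peak.

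Our bounds on the gap agree within a factor of eight for nonnegative costs with a single peak and sufficiently expensive initial stock. With several peaks, the upper bound adds their heights, while the lower bound uses only one of them. We do not know the order of the worst-case gap for a general cost vector.

Finally, Lemma 3.1 relies on the dual prices being nonincreasing in time. This fails with backlogging or with upper bounds on the stock. For those models with sales, it remains to determine the costs for which an explicit family of rounding inequalities is sufficient.
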